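# Isotonic density regression without the kernel: a universal limit shape

Claude

*Autonomous unpublished manuscript*

Bayesian isotonic density regression combines a stochastic ordering constraint with a smoothing kernel. This article determines what the constraint estimates when the kernel is removed. The data are independent copies of $d$ continuous predictors and a response, with joint density bounded by a product of integrable functions. We consider flat and power-law posteriors for the masses placed at the observations, together with nonparametric maximum likelihood. All of these concentrate on one deterministic limit, which solves a variational problem and never equals the truth. For bivariate normal data the limit is a normal regression along the standard deviation line, whatever the correlation. With one predictor, the limits under increasing and decreasing order transform an observation into two independent uniform variables. The same theorem gives the limit shape of a uniformly random linear extension of a random $(d+1)$-dimensional order. Finally, for bounded densities on a cube, maximum likelihood over ordered normal mixtures with bandwidth $\sigma_n\to0$ has this limit if $n\sigma_n^{d+1}\to0$, and is consistent at ordered truths if $n\sigma_n^{d+1}\to\infty$.

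Key Words: Bayesian bootstrap; Chain polytope; Limit shape; Linear extension; Nonparametric maximum likelihood; Stochastic ordering.

## 1. Introduction

When larger values of a predictor $x$ are believed to make large responses more likely, the conditional distributions $P_x$ can be required to increase stochastically. Wang and Dunson (2011) represented every such collection as a mixture of nondecreasing curves. They assigned a Dirichlet process prior to the mixing measure and modeled the conditional density as
$$f(y\mid x)=\int N(y;\theta,\sigma^2)\,dP_x(\theta). \tag{1.1}$$
Without predictors, a kernel is not needed to estimate a distribution function. The empirical distribution, the posterior of Ferguson (1973) and the Bayesian bootstrap of Rubin (1981) all put point masses at the data, and all are consistent. We ask what their analogues converge to on the convex set of ordered collections.

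For a fixed number of groups, likelihood methods under stochastic ordering go back to Brunk et al. (1966). Robertson and Wright (1974) studied their consistency, and Hoff (2003a, 2003b) developed likelihood and Bayesian methods through mixtures. For continuous predictors, consistent estimators have been obtained by isotonic least squares at each threshold (Mösching and Dümbgen, 2020; Henzi, Ziegel and Gneiting, 2021). Constrained likelihood estimators are known to fail in some other models (Rojo and Samaniego, 1991). Our aim is to identify the limit, in any dimension, for posteriors as well as for maximum likelihood.

The answer does not depend on which of these methods is used. The limit maximizes the expected logarithm of the product of *all* partial derivatives of the conditional distribution function, taken in absolute value, whereas the usual log likelihood involves only the derivative in $y$. For standardized bivariate normal data, the truth $N(\rho x,1-\rho^2)$ is replaced by $N(x,2-2\rho)$. If the response and $d$ predictors are independent standard normals, the limit is $N(x_1+\cdots+x_d,\,d+1)$.

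The problem is also one about random partial orders. The possible masses form the chain polytope of Stanley (1986). Its volume counts linear extensions, and the maximized likelihood is a graph entropy (Csiszár et al., 1990; Kahn and Kim, 1995). For the coordinatewise order on $n$ uniform points in $[0,1]^D$, Brightwell (1992) located the $n$th root of the number of linear extensions between two constant multiples of $n^{1-1/D}$ and proved concentration. We prove that the ratio converges, and we find the shape of a typical extension. Elvey Price and Park (2026) obtain a limit shape for uniform points conditioned to form an antichain. That conditioning weights the underlying order by its number of linear extensions, whereas our sample is not reweighted.

Two further sources should be credited. Variational principles for monotone subsequences of planar samples are due to Deuschel and Zeitouni (1995) and Sjöstrand (2023). Our localization to small parallelepipeds follows the strategy of the latter, with a superadditivity step in the tradition of Hammersley (1972). For one predictor and constant density, our functional and the equations in Theorem 4 are those of the fixed-energy harmonic functions of Abrams and Kenyon (2017), who derived them from a deterministic square lattice.

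Section 2 defines the posteriors. Section 3 identifies their limit, and Section 4 applies the result to linear extensions. Section 5 restores the kernel, and Section 6 contains remarks. Proofs are in the Appendixes.

## 2. Flat posteriors on stochastically ordered collections

### 2.1 The polytope of masses

Let $(X_i,Y_i)$ be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, where $d\ge1$. Put $D=d+1$ and $Z=(-X,Y)$, and let $\mu$ be the law of $Z$. We assume throughout that

**(A)** $\mu$ has a density $f$ with $f(z)\le\prod_{j=1}^Dg_j(z_j)$ for some integrable $g_1,\dots,g_D\ge0$.

This covers all nonsingular normal laws and all bounded densities of bounded support. The true conditional distributions need not be ordered unless we say so.

Let $\mathcal C$ be the set of collections $P=(P_x,x\in\mathbb R^d)$ with $P_x\preceq P_{x'}$ in the usual stochastic order whenever $x\le x'$ coordinatewise. Let $\mathcal M$ be the set of coordinatewise nondecreasing functions $u:\mathbb R^D\to[0,1]$. Each $P\in\mathcal C$ gives the element $u_P(-x,y)=P_x(-\infty,y]$ of $\mathcal M$. We measure distance by $\|u-v\|=\int|u-v|\,d\mu$.

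As $\sigma\downarrow0$, the likelihood of (1.1), multiplied by $(2\pi\sigma^2)^{n/2}$, decreases to
$$L_n(P)=\prod_{i=1}^na_i,\qquad a_i=P_{X_i}(\{Y_i\}).$$
Order $\mathbb R^D$ coordinatewise. A chain is a totally ordered set, and an antichain has no two comparable points. For a finite set $S\subset\mathbb R^D$, write $a(C)=\sum_{i\in C}a_i$ and
$$A(S)=\{a\in[0,\infty)^S:\ a(C)\le1\text{ for every chain }C\subset S\}.$$
Put $A_n=A(\{Z_1,\dots,Z_n\})$. We ignore ties in any coordinate, which have probability zero.

**Lemma 1.** The mass vectors of members of $\mathcal C$ are exactly the points of $A_n$. Each is a mixture of indicators of antichains.

An antichain is a set of observations lying on the graph of a nondecreasing function of $x$. Lemma 1 is thus the mixture representation of Hoff and of Wang and Dunson, restricted to the data. In polyhedral form it is due to Stanley (1986).

### 2.2 Posteriors and maximum likelihood

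For $0<\beta<\infty$, let $\Pi_{n,\beta}$ be the probability measure on $A_n$ with density proportional to $\prod_ia_i^{\beta-1}$. The value $\beta=2$ gives the posterior under a flat prior on the masses. The value $\beta=1$ corresponds to the prior $\prod_ida_i/a_i$ of the Bayesian bootstrap. Without predictors, it is the law of the masses under a Dirichlet process posterior with precision one and nonatomic base measure. As with the bootstrap, these priors are supported on a set determined by the data.

Maximum likelihood is the case $\beta=\infty$. To treat all cases together, define for measurable $E\subset[0,\infty)^S$
$$|E|_\beta=\Big(\int_E\prod_i\beta a_i^{\beta-1}\,da\Big)^{1/\beta},\qquad |E|_\infty=\sup_{a\in E}\prod_ia_i .$$
Then $\Pi_{n,\beta}(E)=(|E|_\beta/|A_n|_\beta)^\beta$ for $E\subset A_n$, and $|A_n|_\infty=\max_{\mathcal C}L_n$.

The masses do not determine $P$, so we allow every completion. Let $E_n(\epsilon)$ be the set of $a\in A_n$ for which some $P\in\mathcal C$ has $P_{X_i}(\{Y_i\})\ge a_i$ for all $i$ and $\|u_P-u^*\|\ge\epsilon$. Here $u^*$ is the function defined next. The set $E_n(\epsilon)$ is a down-set, hence Lebesgue measurable.

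## 3. The limit

### 3.1 A variational principle

Members of $\mathcal M$ are differentiable almost everywhere (Chabrillac and Crouzeix, 1987). Using these pointwise derivatives, define
$$J(u)=\frac1D\,E\log\frac{\prod_{j=1}^D\partial_ju(Z)}{f(Z)}\in[-\infty,\infty). \tag{3.1}$$

**Theorem 1.** Under (A), $J$ attains a finite maximum $J^*$ on $\mathcal M$, at a function $u^*$ that is unique up to $\mu$-null sets. For each $\beta\in(0,\infty]$ there is a finite constant $\gamma_{D,\beta}$, not depending on $f$, such that almost surely

(a) $n^{-1}\log|A_n|_\beta+D^{-1}\log n\to\gamma_{D,\beta}+J^*$;

(b) $\limsup_n n^{-1}\log\big(|E_n(\epsilon)|_\beta/|A_n|_\beta\big)<0$ for every $\epsilon>0$.

Thus every posterior $\Pi_{n,\beta}$ concentrates at $u^*$ exponentially fast. Every sequence of collections with likelihood within a factor $e^{o(n)}$ of the maximum also converges to $u^*$.

**Theorem 2.** Under (A), the limiting residual $U=u^*(Z)$ is uniform on $(0,1)$. For each predictor $X^{(j)}$ and each bounded $C^1$ function $G$ with $G'>0$,
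$$\operatorname{cov}\{U,G(X^{(j)})\}<0 .$$

The residual under the true conditional distribution function is independent of $X$. Hence $u^*$ is never the truth. It has the correct marginal calibration, but it overcorrects for every predictor.

### 3.2 Normal data

Let $\Phi$ and $\phi$ denote the standard normal distribution function and density.

**Theorem 3.** Let $Z\sim N(m,\Sigma)$ with $\Sigma$ nonsingular. Let $c\in(0,\infty)^D$ be the unique solution of $c_j(\Sigma c)_j=1/D$, $j=1,\dots,D$. Then
$$u^*(z)=\Phi\{c'(z-m)\},\qquad J^*=\frac1D\Big(\sum_j\log c_j+\tfrac12\log\det\Sigma\Big).$$

The equations for $c$ are the symmetric matrix scaling problem of Marshall and Olkin (1968). For one predictor, with means $m_X,m_Y$, standard deviations $s_X,s_Y$ and correlation $\rho$, the limiting conditional distribution is
$$N\Big(m_Y+\frac{s_Y}{s_X}(x-m_X),\ 2(1-\rho)s_Y^2\Big).$$
Its slope does not involve $\rho$, so the fit ignores regression toward the mean. Since $A_n$ depends only on ranks, Theorem 3 also solves the problem for every nonsingular normal copula.

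### 3.3 Increasing against decreasing order

Let $d=1$, and regard $u^*$ and $f$ as functions of $(x,y)$. Replacing $X$ by $-X$ gives a polytope $A_n^\downarrow$ and a limit $w^*$ for the decreasing order. Call a pair $(u,w)$ of $[0,1]$-valued functions admissible if both are nondecreasing in $y$, while $u$ is nonincreasing and $w$ is nondecreasing in $x$.

**Theorem 4.** Let $d=1$ and assume (A). Up to $\mu$-null sets, $(u^*,w^*)$ is the only admissible pair satisfying
$$u_yw_x=-u_xw_y=f/2\qquad\mu\text{-almost everywhere}. \tag{3.2}$$
The variables $u^*(X,Y)$ and $w^*(X,Y)$ are independent and uniform. Moreover, $\gamma_{2,\infty}=\frac12\log2$, and for each $\beta\in(0,\infty]$, almost surely
$$n^{-1}\log\big(|A_n|_\beta/|A_n^\downarrow|_\beta\big)\to2J^*+\log2 .$$
For bivariate normal data this limit is $\frac12\log\{(1+\rho)/(1-\rho)\}$.

The last expression is Fisher's $z$ transform, here the limit of a log likelihood ratio computed from ranks alone. The theorem also gives existence and uniqueness for (3.2) with no smoothness assumption on $f$.

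## 4. Random linear extensions

A linear extension of the sample is a ranking $R_1,\dots,R_n$ with $R_i<R_k$ whenever $Z_i<Z_k$. Let $e_n$ be the number of such rankings.

**Corollary.** Under (A), almost surely
$$e_n^{1/n}\big/n^{1-1/D}\to\exp(\gamma_{D,1}-1+J^*).$$
For almost every data sequence, a uniformly chosen linear extension satisfies
$$\frac1n\sum_{i=1}^n\big|R_i/n-u^*(Z_i)\big|\to0\quad\text{in probability}.$$

For uniform points in $[0,1]^D$, which give the usual random $D$-dimensional order, $J^*=-\frac12\log D$ and
$$u^*(z)=\Phi\Big(D^{-1/2}\sum_{j=1}^D\Phi^{-1}(z_j)\Big).$$
Thus, given $D$ independent random rankings, almost every ranking that respects their unanimous comparisons is close to the ranking by the sum of normal scores.

## 5. Restoring the kernel

We now determine how large the bandwidth in (1.1) must be for maximum likelihood to escape the limit $u^*$.

**Theorem 5.** Let $(X,Y)$ have a bounded density on $[0,1]^D$, and let $\sigma_n\to0$. Among members of $\mathcal C$ supported by $[0,1]$, let $\hat P$ maximize the likelihood of (1.1), with $\sigma=\sigma_n$, to within a factor of two.

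(a) If $n\sigma_n^D\to0$, then $\|u_{\hat P}-u^*\|\to0$ in probability.

(b) If $n\sigma_n^D\to\infty$ and the true collection $P^0$ belongs to this class, then $\|u_{\hat P}-u_{P^0}\|\to0$ in probability.

## 6. Remarks

The source of the bias can be read from (3.1). To place mass on many observations, the latent monotone curves must move between them. The likelihood therefore rewards change in each predictor exactly as it rewards density in the response. A flat prior does not offset this reward, and changing $\beta$ alters only the constant $\gamma_{D,\beta}$.

These results concern the posteriors of Section 2.2 and maximum likelihood. They do not assert inconsistency of Wang and Dunson's Dirichlet process mixture posterior. We have not evaluated the constants other than $\gamma_{2,\infty}$, obtained rates of convergence to $u^*$, or treated the critical bandwidth $\sigma_n\asymp n^{-1/D}$.

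## Appendix A: Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1:** Write $u(z-)$ for the left limit in the last coordinate. If $a$ is the mass vector of $P$, then $a_i=u_P(Z_i)-u_P(Z_i-)$. For a chain $C$ with least point $z_C$ and greatest point $z^C$, monotonicity gives
$$a(C)\le u_P(z^C)-u_P(z_C-)\le1. \tag{A.1}$$

Conversely, for $a\in A_n$ let $u_a(z)$ be the largest value of $a(C)$ over chains all of whose points are $\le z$. Redefine it to be one for $y\ge y_0$, where $y_0>\max_iY_i$. This is the conditional distribution function of a member of $\mathcal C$, and its jump at $Z_i$ is $a_i$.

If $Z_i<Z_k$, then $u_a(Z_i)\le u_a(Z_k)-a_k$. Hence $G_t=\{i:u_a(Z_i)-a_i<t\le u_a(Z_i)\}$ is an antichain, and $a=\int_0^11_{G_t}\,dt$. ∎

**Reduction and notation.** We may take $g_j>0$ in (A). Transform the $j$th coordinate by the normalized integral of $g_j$. This preserves the order and the distance $\|\cdot\|$, and by the chain rule it preserves $J$. Monotone functions on the open unit cube extend monotonically to $\mathbb R^D$. We may therefore assume that $f\le M$ and that $f$ is supported by the unit cube. There $\int\partial_ju\le1$, so $\log^+\partial_ju$ and $\log f$ are $\mu$-integrable, and $J$ is bounded above.

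By Helly's theorem $\mathcal M$ is compact under local $L^1$ convergence, which is equivalent to convergence at the continuity points of the limit. Let $\mathbf 1=(1,\dots,1)$. For $u\in\mathcal M$ and $\tau>0$, all $v$ in some neighborhood of $u$ satisfy
$$u(z-\tau\mathbf 1)-\tau/2\le v(z')\le u(z+\tau\mathbf 1)+\tau/2 \tag{A.2}$$
for $z$ in the cube and $\|z'-z\|_\infty\le\tau/2$. To see this, compare $v$ with $u$ on a sufficiently fine finite set of continuity points.

Fix $\beta$ and omit it from the notation. The set function $|\cdot|$ is monotone and is multiplicative over Cartesian products. It satisfies $|[0,t]|=t$ and $|tE|=t^{\#S}|E|$. For a union of $k$ sets it is at most $k^{1/\beta}$ times the largest of the $k$ values. Put
$$\Psi_N(E)=N^{-1}\log|N^{1/D}E|,\qquad \Psi_N(S)=\Psi_N(A(S)).$$
Call a subset of an $N$-point sample *thin* if it contains no $z,z'$ with $z_j'-z_j>N^{-1/D}$ for all $j$. Antichains are thin.

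**Lemma 2.** Let $S$ consist of $N$ independent points with a common density at most $M$ on the unit cube. There are constants $K,K_1\ge e$, depending only on $D,M,\beta$, for which the following hold with $\omega(\delta)=\delta\log(K_1/\delta)$.

(i) With probability at least $1-2\exp(-N^{1/D})$, every chain has at most $KN^{1/D}$ points and every thin set has at most $KN^{d/D}$ points.

(ii) On that event, for $0<\delta\le1$, every $S'\subset S$ with $\#S'\le\delta N$ satisfies
$$\Psi_N(S')\le\omega(\delta),\qquad|\Psi_N(S)-\Psi_N(S\setminus S')|\le\omega(\delta).$$

(iii) $E\Psi_N(S)$ is bounded in $N$, and $\Psi_N(S)-E\Psi_N(S)\to0$ almost surely.

By rescaling coordinates, the statements about chains, antichains and $\Psi_N$ hold for any bounded density of bounded support.

**Proof of Lemma 2:** (i) Divide the cube into $k^D$ boxes, with $k=\lfloor N^{1/D}\rfloor$. A chain lies in one of at most $D^{Dk}$ monotone lattice paths, each with at most $Dk$ boxes.

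For a thin set, let $H$ be the down-set of boxes generated by those it meets. The thin set lies in $\{b\in H:b+2\cdot\mathbf 1\notin H\}$. This layer has at most two boxes on each diagonal, so at most $2Dk^d$ boxes. There are at most $4^{k^d}$ down-sets, since each of the $k^{D-2}$ parallel planar slices is a staircase.

A region of probability $q$ contains at least $t$ points with probability at most $\exp\{(e-1)Nq-t\}$. A union bound proves (i).

(ii) Since $\omega$ increases on $(0,1]$, we may take $r=\#S'=\delta N>0$. By Lemma 1, $A(S')\subset\{a:\sum a_i\le w\}$, where $w=KN^{d/D}$. It follows that $|A(S')|\le(C_\beta w/r)^r$. For $\beta=\infty$ this is the arithmetic–geometric mean inequality, with $C_\infty=1$. For finite $\beta$, bound the indicator of the simplex by $\exp\{r-(r/w)\sum a_i\}$ and integrate, which gives $C_\beta=\{e\Gamma(\beta+1)\}^{1/\beta}$. Thus $\Psi_N(S')\le\delta\log(C_\beta K/\delta)$.

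The second assertion follows, with $K_1=eC_\beta K$, from
$$(1-\delta)A(S\setminus S')\times[0,\delta/(KN^{1/D})]^{S'}\subset A(S)\subset A(S\setminus S')\times A(S').$$

(iii) We always have $[0,1/N]^S\subset A(S)\subset[0,1]^S$, so $|\Psi_N(S)|\le\log N$. On the event in (i), $|\Psi_N(S)|\le\omega(1)$. Hence the means are bounded. For $z\in S$,
$$(1-1/N)A(S\setminus z)\times[0,1/N]\subset A(S)\subset A(S\setminus z)\times[0,1].$$
Replacing one point therefore changes $\Psi_N(S)$ by at most $(1+\log N)/N$. The bounded differences inequality (McDiarmid, 1989) bounds the probability of a deviation $\epsilon$ from the mean by $2\exp\{-2N\epsilon^2/(1+\log N)^2\}$. This is summable. ∎

**Cells.** Let $\lambda(z)=z_1+\dots+z_D$. For an integer $L\ge1$ put
$$B_L=\{0<\lambda(z)<1,\ 0<z_j<L\ (j\le d)\},$$
$$B_L^+=\{0\le\lambda(z)\le1,\ -1\le z_j\le L+1\ (j\le d)\}.$$
A *cell* $B$ with aspect $L$, slope $p\in(0,\infty)^D$ and thickness $h$ is the image of $B_L$ under a map $z\mapsto z_0+h(z_j/p_j)_j$. Its *enlargement* $B^+$ is the image of $B_L^+$. The map preserves the order. The cell has volume $h^DL^d/\prod p_j$, and $p'z$ increases by $h$ from its lower face to its upper face.

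For a set $S$ of $N$ independent uniform points in $B_L$, define
$$\gamma(N,L)=E\Psi_N(S)-\frac dD\log L,\qquad\gamma(L)=\limsup_N\gamma(N,L),\qquad\gamma=\inf_L\gamma(L).$$
This $\gamma$ is the constant $\gamma_{D,\beta}$. Until it is shown to be finite, we allow the value $-\infty$.

**Lemma 3.** Let finitely many cells $B$, of thicknesses $h_B$, have enlargements with disjoint interiors. Let $u\in\mathcal M$ and $\theta>0$. Suppose that $u(z')-u(z)\ge\theta h_B$ whenever $z\le z'$ lie on the lower and upper faces of $B^+$. Then, for finite sets $S_B\subset B$,
$$\prod_B\theta h_BA(S_B)\subset A\Big(\bigcup_BS_B\Big).$$

**Proof of Lemma 3:** Join the points of a chain by segments, and extend the ends by rays in the directions $\pm\mathbf 1$. In the normalized coordinates of any cell, each coordinate changes along this path by at most the change in $\lambda$.

If the chain meets $B$, the path therefore crosses $B^+$ from its lower face to its upper face through its interior. During this crossing $u$ gains at least $\theta h_B$. The crossings do not overlap, so $\sum\theta h_B\le1$, where the sum is over the cells met. For a vector in the product, this sum bounds the weight of the chain. ∎

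**Lemma 4.** $\liminf_N\gamma(N,L)\ge\gamma$ for every $L$.

**Proof of Lemma 4:** Assume $\gamma>-\infty$. Fix $L'$, $N_0$ and $\epsilon>0$, and take $N$ uniform points in $B_L$. Tile space by enlargements of cells with aspect $L'$, slope $\mathbf 1$ and thickness $h$, where
$$Nh^D(L'/L)^d=(1+\epsilon)N_0.$$
Use only the tiles inside $B_L$. In each cell with at least $N_0$ points keep the first $N_0$, and discard all other points.

By Poisson approximation and bounded differences, the fraction kept converges in probability to
$$\kappa=\Big(\frac{L'}{L'+2}\Big)^d\,\frac{\Pr\{\mathrm{Poisson}((1+\epsilon)N_0)\ge N_0\}}{1+\epsilon}.$$
Given the cell memberships, the kept samples are independent and uniform in their cells. Apply Lemma 3 with $\theta=1$ and with $u$ equal to $\lambda$ truncated to $[0,1]$. A kept sample $S_B$ contributes
$$\Psi_N(hA(S_B))=\frac{N_0}N\Big\{\Psi_{N_0}(S_B)+\frac dD\log\frac L{L'}+\frac1D\log(1+\epsilon)\Big\}.$$
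The law of large numbers and Lemma 2 give
$$\liminf_NE\Psi_N(S)\ge\kappa\Big\{\gamma(N_0,L')+\frac dD\log L\Big\}-\omega(1-\kappa),$$
where $\omega$ depends on $L$ but not on $L'$, $N_0$ or $\epsilon$.

Let $N_0\to\infty$ along a sequence on which $\gamma(N_0,L')\to\gamma(L')\ge\gamma$. Then let $\epsilon\to0$ and $L'\to\infty$, so that $\kappa\to1$. ∎

Return to the sample $Z_1,\dots,Z_n$. Write $S_n(B)$ for its part in $B$, and $f_B$ for the average of $f$ over $B$.

**Lemma 5.** Let $B$ be a cell with parameters $L,p,h$ and $\mu(B)>0$. Almost surely, every limit point of
$$\frac{\Psi_n(hA(S_n(B)))}{\mu(B)}-\frac1D\log\frac{\prod p_j}{f_B}$$
lies in $[\gamma-\epsilon_B,\ \gamma(L)+\epsilon_B]$. Here $\epsilon_B$ is deterministic. It tends to zero as $B$ shrinks, with $L$ and $p$ fixed, around a Lebesgue point of $f$ at which $f>0$.

**Proof of Lemma 5:** With $N=\#S_n(B)$,
$$\Psi_n(hA(S_n(B)))=\frac Nn\Big\{\Psi_N(S_n(B))+\log h+\frac1D\log\frac nN\Big\},$$
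and $N/n\to\mu(B)=f_Bh^DL^d/\prod p_j$.

Let $\delta_B$ be the total variation distance between $\mu(\cdot\mid B)$ and the uniform law on $B$. Couple the successive observations in $B$ with independent uniform points so that the fraction of disagreements tends to $\delta_B$. Apply Lemma 2(ii) to both samples. Their values of $\Psi_N$ differ asymptotically by at most $\epsilon_B=2\omega(\delta_B)$, where $\omega$ depends only on $D$, $\beta$, $L$ and an upper bound for $M/f_B$.

Lemmas 2(iii) and 4 now give the stated interval. At a Lebesgue point $z_0$ with $f(z_0)>0$, we have $f_B\to f(z_0)$ and $\delta_B\to0$. ∎

We use Vitali's covering theorem in the following form (Saks, 1937, Chapter IV, §3). Suppose that each point of a set lies in arbitrarily small members of a family of closed parallelepipeds, of a fixed shape that may depend on the point. Then countably many disjoint members cover almost all of the set.

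Let $A_n(u,\tau)$ be the set of $a\in A_n$ such that
$$a(C)\le u(z^C+\tau\mathbf 1)-u(z_C-\tau\mathbf 1)+\tau\quad\text{for every nonempty chain }C.$$

**Lemma 6.** Almost surely, simultaneously for all $u\in\mathcal M$,
$$\inf_{\tau>0}\limsup_n\Psi_n(A_n(u,\tau))\le\gamma+J(u).$$

**Proof of Lemma 6:** Work on the event on which Lemma 2(i) holds eventually, and on which Lemma 5 and the law of large numbers hold for all cells with rational parameters. Fix $u$, $L$ and $\epsilon>0$. The function
$$q_\epsilon=\frac1D\log\frac{\prod_j(\partial_ju+\epsilon)}f$$
is $\mu$-integrable.

For $\mu$-almost every $z_0$, we have $f(z_0)>0$, the function $u$ is differentiable at $z_0$, and $z_0$ is a Lebesgue point of $f$ and $q_\epsilon f$. Choose a rational $p$ with $\partial_ju(z_0)<p_j\le\partial_ju(z_0)+\epsilon$.

Consider rational cells $B\ni z_0$ with aspect $L$ and slope $p$. For $z\le z'$ in $B$ and $\tau\le h$,
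$$u(z'+\tau\mathbf 1)-u(z-\tau\mathbf 1)\le p'(z'-z)+2\tau\lambda(p)+o(h)\le h+2\tau\lambda(p)+o(h).$$
Thus, if $B$ is small enough and then $\tau$ is small enough, every member of $A_n(u,\tau)$ restricts to a member of $(1+\epsilon)hA(S_n(B))$. By Lemma 5, all sufficiently small such cells also satisfy
$$\limsup_n\Psi_n\{(1+\epsilon)hA(S_n(B))\}\le\int_B\{\gamma(L)+q_\epsilon+3\epsilon\}\,d\mu .$$

By Vitali's theorem, finitely many disjoint cells with both properties cover all but $\mu$-mass less than $\delta$. For small $\tau$, the set $A_n(u,\tau)$ lies in the product of their scaled polytopes and the polytope of the remaining points. By Lemma 2(ii), the last factor contributes at most $\omega(\delta)$.

Let $\delta\to0$. Then let $\epsilon\to0$ by monotone convergence, and take the infimum over $L$. ∎

**Lemma 7.** For each $u\in\mathcal M$, almost surely $\liminf_n\Psi_n(A_n)\ge\gamma+J(u)$.

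**Proof of Lemma 7:** Assume that the right side is finite. Then $q_0$ is $\mu$-integrable, and all partial derivatives of $u$ are positive $\mu$-almost everywhere. Fix $L$ and $\epsilon\in(0,1/2)$.

For $\mu$-almost every $z_0$, all sufficiently small cells $B\ni z_0$ with aspect $L$ and slope $\nabla u(z_0)$ have the following three properties. By differentiability, the hypothesis of Lemma 3 holds with $\theta=1-\epsilon$. By Lebesgue differentiation,
$$\mu(B)\ge(1-\epsilon)\{L/(L+2)\}^d\mu(B^+).$$
By Lemma 5, almost surely
$$\liminf_n\Psi_n\{(1-\epsilon)hA(S_n(B))\}\ge\int_B(\gamma+q_0-4\epsilon)\,d\mu .$$

Vitali's theorem gives finitely many such cells whose enlargements are disjoint and have total mass greater than $1-\epsilon$. The union $\Omega$ of the cells has $\mu(\Omega)>1-\delta$, where $1-\delta=(1-\epsilon)^2\{L/(L+2)\}^d$. Lemmas 3 and 2(ii) give
$$\liminf_n\Psi_n(A_n)\ge\int_\Omega(\gamma+q_0-4\epsilon)\,d\mu-\omega(\delta).$$
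Here $\omega$ belongs to the whole sample and does not depend on $L$. Let $\epsilon\to0$ and $L\to\infty$ along a sequence. ∎

**Proof of Theorem 1:** For a closed set $\mathcal N\subset\mathcal M$, let $A_n[\mathcal N]$ consist of the nonnegative vectors dominated by the masses of some $P$ with $u_P\in\mathcal N$. Put $b=\limsup_n\Psi_n(A_n[\mathcal N])$. We claim that, on the event of Lemma 6,
$$b=-\infty\quad\text{or}\quad b\le\gamma+J(u)\ \text{ for some }u\in\mathcal N. \tag{A.3}$$
Otherwise each $u\in\mathcal N$ has a $\tau_u$ with $\limsup_n\Psi_n(A_n(u,\tau_u))<b$. By (A.1), (A.2) and compactness, finitely many of the sets $A_n(u,\tau_u)$, chosen independently of $n$, cover $A_n[\mathcal N]$. This gives $b<b$, a contradiction.

Take $\mathcal N=\mathcal M$. Then $A_n[\mathcal N]=A_n$, and $b$ is finite by Lemma 2. Hence $\gamma$ is finite. Applying Lemma 7 to a maximizing sequence for $J$, we obtain, for some $u$,
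$$\gamma+\sup J\le\liminf_n\Psi_n(A_n)\le\limsup_n\Psi_n(A_n)\le\gamma+J(u).$$
This proves (a) and the existence of a maximizer.

For uniqueness, let $u$ be a maximizer and put $U=u(Z)$. Let $k$ be continuous on $[0,1]$ with integral zero. For small $|t|$, the function $u+t\int_0^uk$ belongs to $\mathcal M$, and its value of $J$ is $J(u)+E\log\{1+tk(U)\}$. Thus $Ek(U)=0$ for all such $k$, and $U$ is uniform.

If $u$ and $v$ are maximizers, concavity of $J$ makes $(u+v)/2$ a maximizer. All three have second moment $1/3$ under $\mu$, so $\int(u-v)^2d\mu=0$.

Finally, apply (A.3) to $\mathcal N=\{u:\|u-u^*\|\ge\epsilon\}$. Every member of this set has $J(u)<J^*$, which proves (b). ∎

## Appendix B: Proofs of the remaining results

**Proof of Theorem 2:** Uniformity was proved above. Work in the original coordinates, and let $g:\mathbb R\to[0,1]$ be $C^1$ with $g'>0$. For $0<t\le1/2$, the function $v=u^*+tu^*(1-u^*)g(z_j)$ belongs to $\mathcal M$. Its derivatives are
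$$\partial_lv=\{1+t(1-2u^*)g\}\,\partial_lu^*+1_{(l=j)}\,tu^*(1-u^*)g'.$$
The factor in braces lies in $[1/2,3/2]$. With $g$ and $g'$ evaluated at the $j$th coordinate of $Z$, we obtain
$$0\ge J(v)-J^*\ge E\log\{1+t(1-2U)g\}+\frac1DE\log\Big\{1+\frac{tU(1-U)g'}{2\partial_ju^*(Z)}\Big\}.$$
Divide by $t$ and let $t\downarrow0$. The first term tends to $-2\operatorname{cov}(U,g)$. By Fatou's lemma the second has a strictly positive lower limit. Hence $\operatorname{cov}(U,g)>0$. The $j$th coordinate of $Z$ is $-X^{(j)}$, so taking $g(z)$ to be an increasing affine function of $-G(-z)$ proves the theorem. ∎

**Proof of Theorem 3:** The equations for $c$ characterize the unique minimizer of the strictly convex, coercive function $\frac12c'\Sigma c-D^{-1}\sum\log c_j$ on $(0,\infty)^D$. They imply $c'\Sigma c=1$.

Put $b=\Sigma c$, so that $b_j=1/(Dc_j)>0$. Write $Z=R+Vb$, where $V=c'(Z-m)$ is standard normal and independent of $R$. Let $u_0(z)=\Phi\{c'(z-m)\}$. For any $u\in\mathcal M$, concavity of the logarithm gives
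$$J(u)-J(u_0)=E\,\frac1D\sum_j\log\frac{\partial_ju(Z)}{c_j\phi(V)}\le\log E\,\frac{b'\nabla u(Z)}{\phi(V)}=\log E\int\frac d{dt}u(R+tb)\,dt\le0 .$$
The last inequality holds because $t\mapsto u(R+tb)$ is nondecreasing with values in $[0,1]$. Thus $u^*=u_0$. The value of $J^*$ follows from
$$E\log\phi(V)=-\tfrac12\log(2\pi e),\qquad E\log f(Z)=-\tfrac D2\log(2\pi e)-\tfrac12\log\det\Sigma .\qquad∎$$

**Proof of Theorem 4:** We first recall the entropy splitting argument of Csiszár et al. (1990). In the plane, the chains defining $A_n^\downarrow$ are the antichains of the original order. By Lemma 1, $\sum a_ib_i\le1$ for $a\in A_n$ and $b\in A_n^\downarrow$. Hence $\prod a_ib_i\le n^{-n}$.

If $\hat a$ maximizes $\prod a_i$, first-order optimality gives $\sum a_i/\hat a_i\le n$ for all $a\in A_n$. Taking $a$ to be the indicator of an antichain shows that $b_i=1/(n\hat a_i)$ defines a member of $A_n^\downarrow$. Therefore $|A_n|_\infty|A_n^\downarrow|_\infty=n^{-n}$.

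Let $J^\downarrow$ be the functional for the decreasing order. Theorem 1 now gives $2\gamma_{2,\infty}+J(u^*)+J^\downarrow(w^*)=0$ for every $f$ satisfying (A). For independent normals both maxima equal $-\frac12\log2$, by Theorem 3. Thus $\gamma_{2,\infty}=\frac12\log2$, and for every such $f$,
$$J(u^*)+J^\downarrow(w^*)=-\log2. \tag{B.1}$$
The limit of the ratio follows from Theorem 1(a). For standardized normals $c_1=c_2=(2-2\rho)^{-1/2}$, and Theorem 3 gives the stated value.

Now let $(u,w)$ be admissible. Let $G$ be the set on which both functions are differentiable and all four partial derivatives are nonzero. Suppose that $\mu(G)=1$, as holds for $(u^*,w^*)$ and for any solution of (3.2).

Along the segment between two distinct points of $G$, one of $u,w$ is monotone and has nonzero derivative at the first point. Hence $(u,w)$ is injective on $G$. Its absolute Jacobian is $\xi+\zeta$, where $\xi=u_yw_x$ and $\zeta=-u_xw_y$.

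The change of variables formula holds for an injective map differentiable at every point of a measurable set (Fremlin, 2001, Theorem 263D). It gives $\int_G(\xi+\zeta)\le1$. Consequently
$$J(u)+J^\downarrow(w)+\log2=\tfrac12E\log\frac{4\xi\zeta}{f^2}\le E\log\frac{\xi+\zeta}f\le\log\int_{G\cap\{f>0\}}(\xi+\zeta)\le0 .$$
Equality holds throughout exactly when $\xi=\zeta=f/2$ $\mu$-almost everywhere. By (B.1), it also holds exactly when both functions are maximizers. This proves the characterization.

For $(u^*,w^*)$ the absolute Jacobian is $f$ on a subset of $G$ of full $\mu$-measure. By change of variables, the image of $\mu$ is Lebesgue measure restricted to a subset of the unit square. Its mass is one, so it is the uniform law. ∎

In the last two proofs we use a bracketing bound. The monotone functions from $[0,1]^k$ to $[0,1]$ can be covered by $\exp(C_k\eta^{-k})$ brackets of $L^1$ size $\eta$ (Gao and Wellner, 2007; the case $k=1$ is classical).

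**Proof of the Corollary:** Stanley (1986) proved that $a\mapsto(u_a(Z_i))_i$ is a volume-preserving bijection from $A_n$ onto
$$O_n=\{t\in[0,1]^n:\ t_i\le t_k\text{ whenever }Z_i<Z_k\}.$$
Up to a null set, $O_n$ is a disjoint union of $e_n$ simplices of volume $1/n!$, one for each linear extension. Thus $e_n=n!\,|A_n|_1$. The first claim follows from Theorem 1(a) and Stirling's formula.

If $a\sim\Pi_{n,1}$, the ranks $R_i$ of $t_i=u_a(Z_i)$ form a uniform linear extension. The sorted $t_i$ are uniform order statistics, so $\max_i|t_i-R_i/n|\to0$ in probability. By Theorem 1(b), $\|u_a-u^*\|\to0$ in probability.

After the reduction to the cube, the class $\{|u-u^*|:u\in\mathcal M\}$ has finite $L^1(\mu)$ bracketing numbers. It therefore obeys a uniform strong law, and $n^{-1}\sum|t_i-u^*(Z_i)|\to0$ in probability. ∎

**Proof of Theorem 5(a):** Take $\beta=\infty$. Put $\ell=n^{-1/D}$, and choose $\delta,\delta'$ so that $\sigma_n/\delta$, $\delta/\delta'$ and $\delta'/\ell$ all tend to zero. Define
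$$k_i=\int e^{-(Y_i-\theta)^2/(2\sigma_n^2)}\,d\hat P_{X_i}(\theta),$$
and let $r_i$ be the part of this integral from $|Y_i-\theta|\ge\delta$. Comparing with a maximizer of $L_n$, constructed as in Lemma 1 with $y_0=1$, gives $\prod k_i\ge|A_n|_\infty/2$.

The collection $\hat P$ is a mixture of its quantile functions $s(x)$, which are nondecreasing in $x$. For any such $s$ and any $t$, the observations with $t\le Y_i-s(X_i)\le t+\ell$ form a thin set. Lemma 2(i) therefore gives, eventually almost surely,
$$\sum_ik_i=O(n\ell),\qquad\sum_ir_i\le2Kn\ell\sum_{l\ge0}e^{-(\delta+l\ell)^2/(2\sigma_n^2)}=o(n\ell).$$
Choose $\eta_n\to0$ so slowly that $r_i\le\eta_n\ell$ for all but $o(n)$ indices.

Call $i$ good if $r_i\le\eta_n\ell$ and no other observation is within distance $\delta'$ of $Z_i$. Since $n\delta'^D\to0$, the fraction $b_n$ of bad indices tends to zero in probability. It suffices to prove almost sure convergence along subsequences on which $b_n\to0$ almost surely. Let $u$ be any Helly limit of $u_{\hat P}$ along such a subsequence.

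Fix a rational $\kappa\in(0,1)$ and put $T=(1-\kappa)I+\kappa\mathbf 1\mathbf 1'/D$. Then $T\mathbf 1=\mathbf 1$ and $\det T=(1-\kappa)^d$. The points $\tilde Z_i=T^{-1}Z_i$ have a bounded density of bounded support, so their chains eventually have at most $\tilde K/\ell$ points.

If $\tilde Z_i\le\tilde Z_j$, every coordinate of $Z_j-Z_i$ is at least $\kappa\|Z_j-Z_i\|_1/D$. For distinct good points this eventually exceeds $2\delta$. Along a chain $C$ of good points in the transformed sample, the intervals $(Y_i-\delta,Y_i+\delta)$ are therefore disjoint. Telescoping as in (A.1) gives
$$k(C)\le u_{\hat P}(z^C+\delta\mathbf 1)-u_{\hat P}(z_C-\delta\mathbf 1)+\tilde K\eta_n ,$$
where the endpoints are written in the original coordinates.

Set $a_i=(1-b_n)k_i/(1+\tilde K\eta_n)$ for good $i$, and $a_i=b_n\ell/\tilde K$ otherwise. This vector lies in the polytope of the transformed sample. By (A.2), for every $\tau$ it eventually lies in that sample's set $A_n(u\circ T,\tau)$.

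Jensen's inequality and $\sum k_i=O(n\ell)$ bound the sum of $\log(k_i/a_i)$ over bad indices by $nb_n\log(C/b_n^2)=o(n)$. Hence $\sum\log a_i\ge\log|A_n|_\infty-o(n)$. Theorem 1(a), together with Lemma 6 for the transformed sample, yields
$$J^*\le\frac1DE\log\frac{\prod_j(T\nabla u(Z))_j}{(1-\kappa)^df(Z)} .$$
We have $(T\nabla u)_j\le\partial_ju+\kappa\sum_l\partial_lu$. Letting $\kappa\downarrow0$ by monotone convergence gives $J^*\le J(u)$. Thus every limit $u$ equals $u^*$ $\mu$-almost everywhere. ∎

**Proof of Theorem 5(b):** Write $\sigma=\sigma_n$. Let $q\le M$ be the density of $X$, and let $f_P(x,y)$ be $q(x)$ times (1.1).

We first bound the fitted likelihood from below. Let $\bar f(x,\cdot)$ be the average of $f(x,\cdot)$ over bins of width $\sigma$. Then $f_{P^0}\ge\phi(1)\bar f$, and $\Pr\{\bar f(X,Y)<s\}\le2s$ for $\sigma\le1$. Hence $\Pr(f/f_{P^0}>t)\le C/t$, uniformly in $\sigma$.

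Also $f_{P^0}\to f$ in $L^1$, so uniform integrability gives $E\log^+(f/f_{P^0})\to0$. For every $\eta>0$, with probability tending to one,
$$\prod_i(f_{\hat P}/f)(X_i,Y_i)\ge e^{-\eta n}. \tag{B.2}$$

Next fix $\epsilon\in(0,1)$ and divide $[0,1]$ into $r=\lceil1/(\epsilon\sigma)\rceil$ equal intervals $I_l$. Bracket each monotone function $x\mapsto P_x[0,l/r]$ to $L^1$ accuracy $\epsilon/r$. Differences of bracket endpoints give functions $m_l(x)\ge P_x(I_l)$ with $\sum_l\int m_lq\le1+2M\epsilon$. Put
$$f^+(x,y)=q(x)\sum_lm_l(x)\sup_{\theta\in I_l}N(y;\theta,\sigma^2).$$
Then $f^+\ge f_P$ and $\int(f^+-f_P)\le C\epsilon$. The number of possible functions $f^+$ is at most $\exp(Cr^D\epsilon^{-d})=e^{o(n)}$.

Choose $\epsilon$ with $\sqrt{C\epsilon}\le\eta$. If $\int\sqrt{f_Pf}\le1-2\eta$, then $\int\sqrt{f^+f}\le1-\eta$. Markov's inequality, applied to the square root of the likelihood ratio, gives
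$$\Pr\Big\{\prod_i(f^+/f)(X_i,Y_i)\ge e^{-\eta n}\Big\}\le e^{-\eta n/2}.$$
A union bound and (B.2) show that $\int\sqrt{f_{\hat P}f}\to1$ in probability. Hence $\int|f_{\hat P}-f|\to0$ in probability.

Let $\tilde F_x$ be the distribution function of the fitted normal mixture, and $F_x$ that of $P_x^0$. We have shown that $\int\sup_y|\tilde F_x(y)-F_x(y)|\,q(x)\,dx\to0$ in probability. Uniformly in $x$ and $y$,
$$\tilde F_x(y-\sqrt\sigma)-o(1)\le\hat P_x(-\infty,y]\le\tilde F_x(y+\sqrt\sigma)+o(1).$$
Since $F_x$ is continuous for $q$-almost every $x$, dominated convergence completes the proof. ∎
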